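\documentclass[twocolumn,pre]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\etal}{{\it{}et~al.}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\ord}{\mathrm{o}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathop\mathrm{Tr}}
\newcommand{\mat}{\mathbf}
\renewcommand{\vec}{\mathbf}

\begin{document}

\title{Localization of centrality from two trial vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Martin, Zhang, and Newman found, using random matrix theory, that the eigenvector centrality of a random graph of mean degree~$c$ localizes on an added hub once the hub's degree passes $c(c+1)$. Here we give a short proof of this result using two trial vectors. The proof applies to networks of $n$ nodes in which $c$ and the hub degree are $n^{\ord(1)}$ and $c$ is at least a large constant times $\sqrt{\ln n/\ln\ln n}$, a lower limit that is necessary apart from the constant. It places the transition to within $\Ord(\sqrt c)$ in the realized degree of the hub, recovers the leading eigenvalue and the centralities of the hub and its neighbors, and corrects a prefactor in the centrality of the average node.
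\end{abstract}

\maketitle

\section{Introduction}
One of the first questions asked about a network is which of its nodes matter most. Counting each node's connections gives one answer. \emph{Eigenvector centrality}~\cite{Bonacich} gives a more refined one, in which a connection is worth more if it leads to a node that matters. The score~$v_i$ of node~$i$ is the $i$th element of the nonnegative unit eigenvector~$\vec v$ belonging to the largest eigenvalue of the adjacency matrix~$\mat A$.

A single node of high degree, however, can take over this vector. Martin, Zhang, and Newman~\cite{MZN} considered a random graph of mean degree~$c$ with one added hub, and found that when the degree of the hub passes $c(c+1)$ the centrality ceases to be spread over the network and gathers on the hub and its surroundings. Their derivation solves an equation for the resolvent of the random graph. It relies on the Stieltjes transform of the semicircle law, treats overlaps with eigenvectors as Gaussian, and replaces random quantities by their averages.

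In this paper we prove the result without these ingredients. The adjacency matrix has room for only two large eigenvalues, so it is enough to write down two approximate eigenvectors and see which has the larger eigenvalue. The facts we need about the graph without the hub are of the kind taken as known in Ref.~\cite{MZN}, and we supply their proofs as well.

We work, as Ref.~\cite{MZN} does, with degrees that are large but small compared with the number of nodes~$n$. Precisely, they are $n^{\ord(1)}$, and $c$ is at least a large constant times $\sqrt{\ln n/\ln\ln n}$. Some such growth is needed, since the result is false if $c$ is held strictly fixed. We do not treat the separate discussions in Ref.~\cite{MZN} of power-law networks and nonbacktracking centrality.

\section{Localization by a single hub}
\label{sec:hub}
Eigenvectors bound to hubs have been studied by several authors~\cite{NN,KT,GDOM,ADK}. We take our main trial vector from Goltsev~\etal~\cite{GDOM}, who solved the problem on a regular tree and obtained there the same eigenvalue, hub weight, and threshold. Alt, Ducatez, and Knowles~\cite{ADK} use similar vectors in a rigorous analysis of the nonleading eigenvalues of random graphs. They must handle many hubs at once, which they do by tridiagonalization, pruning, and bounds on the nonbacktracking matrix. Our contribution is to show that for the present problem three shells of nodes, interlacing, and Markov's inequality turn the tree solution into a proof.

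The model consists of a random graph on $N=n-1$ nodes, with independent edges of probability $p=c/(N-1)$, and a hub, node~$n$, joined to each of the others independently with probability~$d/N$. We condition on the realized degree~$k$ of the hub and return to~$d$ later. The indicator vector~$\vec a$ of the hub's neighbors then marks a uniformly random set of $k$ nodes, independent of the adjacency matrix~$\mat X$ of the random graph. We let $n\to\infty$ with
\begin{equation}
c\ge C_0\sqrt{\ln n/\ln\ln n},\qquad c,k\le n^{\ord(1)},
\label{eq:range}
\end{equation}
where $C_0$ is a large absolute constant. Statements about the network hold with probability tending to one, and $\Ord$ and $\ord$ are meant in probability. In particular $Y=\Ord(\E|Y|)$, by Markov's inequality.

Let $\chi_1\ge\chi_2\ge\ldots$ be the eigenvalues of~$\mat X$, let $\vec x$ be its nonnegative unit leading eigenvector, and let $\vec1$ be the vector of $N$ ones. In Section~\ref{sec:rg} we verify that
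\begin{gather}
\chi_2\le c/4,
\label{eq:gap}\\
\chi_1=c+1+\Ord(c^{-1/2}),\quad |\vec x-\vec1/\sqrt N|=\ord(1),
\label{eq:top}\\
\textstyle\sum_i x_i^q=\Ord(n^{1-q/2})\quad\text{for each fixed $q\ge2$,}
\label{eq:flat}
\end{gather}
and that $\max_ix_i=\Ord(1/\sqrt n)$ if $c\ge200\ln n$. We also verify that the network is locally a tree. That is, up to total variation distance $n^{-1+\ord(1)}$, the ball of any fixed radius about the hub is a tree in which the root has $k$ children and the other nodes have independent Poisson numbers of children with mean~$c$. The same holds about a given node of the random graph alone, with the root also Poisson.

Now let $z_1\ge z_2\ge\ldots$ be the eigenvalues of~$\mat A$, let $S=\sum_iv_i^4$ be the inverse participation ratio, and put
\begin{equation}
\Delta=k-c(c+1).
\end{equation}
Vectors on the random graph are extended by a zero at the hub. The result to be proved, under condition~\eqref{eq:range}, has two parts.

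\emph{Below the transition}, when $\Delta/\sqrt c\to-\infty$, the centrality is that of the random graph:
\begin{equation}
\begin{gathered}
|\vec v-\vec x|=\Ord(c^{5/2}/\sqrt n),\\
z_1=\chi_1+\Ord(c^{9/2}/n),\qquad S=\Ord(1/n).
\end{gathered}
\label{eq:below}
\end{equation}

\emph{Above the transition}, when $\Delta/\sqrt c\to+\infty$, we have $S\to\frac14$ and, with $\epsilon=\sqrt c/k$,
\begin{align}
z_1&={k\over\sqrt{k-c}}\,[1+\Ord(\epsilon)],
\label{eq:z}\\
v_n^2&={k-2c\over2k-2c}+\Ord(\epsilon).
\label{eq:vn}
\end{align}
The mean centralities of the hub's neighbors and of all non-hub nodes are then
\begin{align}
{\vec a^T\vec v\over k}&={v_n\over\sqrt{k-c}}\,[1+\Ord(\epsilon)],
\label{eq:nbr}\\
\av{v_i}&={1+\ord(1)\over n-1}\,{kv_n\over\sqrt{k-c}-c}.
\label{eq:mean}
\end{align}

\subsection{Two trial vectors}
Our tool is the standard residual bound~\cite{Parlett}. Given a symmetric matrix~$\mat M$, a unit vector~$\vec y$, and a number~$\mu$, call $\rho=|\mat M\vec y-\mu\vec y|$ the residual. In an eigenbasis of~$\mat M$, with eigenvalues~$\lambda_j$, it satisfies
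\begin{equation}
\rho^2=\sum_j(\lambda_j-\mu)^2y_j^2.
\label{eq:res}
\end{equation}
Hence some eigenvalue lies within $\rho$ of~$\mu$, and the part of~$\vec y$ belonging to eigenvalues at distance $\gamma$ or more from~$\mu$ has length at most~$\rho/\gamma$. If all eigenvalues but one are that far away, then $\vec y$ is within $\sqrt2\rho/\gamma$ of the remaining unit eigenvector, suitably signed.

The first trial vector is~$\vec x$. Since the hub picks its neighbors at random, any vector~$\vec y$ determined by~$\mat X$ has $\E\bigl[|\vec a^T\vec y|\bigm|\mat X\bigr]\le(k/N)\sum_i|y_i|$, and so
\begin{equation}
\vec a^T\vec y=\Ord\bigl(k|\vec y|/\sqrt n\bigr).
\label{eq:sample}
\end{equation}
The vector $\mat A\vec x-\chi_1\vec x$ vanishes except at the hub, where it equals $\beta=\vec a^T\vec x$. Thus $\vec x$ has residual $\beta=\Ord(k/\sqrt n)$.

This settles the case $k<c^2/4$. The edges of the hub form a star, whose adjacency matrix has norm~$\sqrt k$, so $z_2\le c/4+\sqrt k\le3c/4$ by Weyl's inequality, and Eq.~\eqref{eq:res} gives $|\vec v-\vec x|=\Ord(\beta/c)$. Suppose then that $k\ge c^2/4$.

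The second trial vector~$\vec w$ has the value $r^{-\ell}$ on nodes at distance $\ell\le L$ from the hub and is zero elsewhere. The eigenvector equation with eigenvalue~$\zeta$ reads $\zeta=k/r$ at the hub and $\zeta=r+c/r$ at a node with $c$ children. We satisfy both by choosing
\begin{equation}
r=\sqrt{k-c},\qquad\zeta={k\over\sqrt{k-c}}.
\end{equation}
On the Poisson tree $\mat A\vec w-\zeta\vec w$ is then zero at the hub and equals $(j-c)r^{-\ell-1}$ at a node with $j$ children at distance $1\le\ell<L$. It equals $-cr^{-L-1}$ at distance~$L$ and $r^{-L}$ at distance~$L+1$. Since $j$ has variance~$c$ and there are on average $kc^{\ell-1}$ nodes at distance~$\ell$, summing a geometric series gives, for any $k>2c$,
\begin{equation}
\E|\mat A\vec w-\zeta\vec w|^2\le{kc\over(k-c)(k-2c)}+{2kc^L\over(k-c)^L}.
\label{eq:wres}
\end{equation}
We take $L=3$, which makes this $\Ord(c/k)$ for $k\ge c^2/4$. The second and third shells hold $kc+\Ord(\sqrt{kc})$ and $\Ord(kc^2)$ nodes, so
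\begin{align}
|\vec w|^2&=1+{k\over r^2}+{kc\over r^4}+\Ord(1/k)\nonumber\\
&={2k-2c\over k-2c}+\Ord(1/k).
\label{eq:norm}
\end{align}
Moreover $\vec w$ is almost orthogonal to~$\vec x$. Away from the hub it is bounded elementwise by $\vec a+\mat X\vec a+\mat X^2\vec a$, whence $0\le\vec x^T\vec w\le(1+\chi_1+\chi_1^2)\beta\le n^{-1/2+\ord(1)}$.

Our two vectors show that $\mat A$ has an eigenvalue $\chi_1+\Ord(\beta)$ and an eigenvalue $\zeta+\Ord(\sqrt{c/k})$. Up to an error $\Ord(c^{-1/2})$, the second exceeds the first by
\begin{equation}
\delta=\zeta-(c+1)=(r-c)\Bigl(1-{1\over r}\Bigr)={1-1/r\over r+c}\,\Delta.
\label{eq:cross}
\end{equation}
When $|\Delta|/\sqrt c\to\infty$ we have $|\delta|\sqrt c\to\infty$, so the two eigenvalues are distinct. Both exceed~$c/4$, since $\zeta\ge\sqrt k\ge c/2$, while Cauchy interlacing gives $z_3\le\chi_2\le c/4$. They are therefore $z_1$ and~$z_2$, in the order decided by the sign of~$\Delta$. This is the transition.

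The eigenvectors follow from Eq.~\eqref{eq:res}. All eigenvalues but one are at least $c^{-1/2}$ from~$\chi_1$, so one of the two top eigenvectors is $\vec x+\Ord(\beta\sqrt c)$. The component of~$\vec w$ along it is at most $n^{-1/2+\ord(1)}=\ord(\epsilon)$. The eigenvalues $z_3,\ldots,z_n$ are at least $\zeta/2$ from~$\zeta$, so the part of~$\vec w$ belonging to them has length $\Ord(\sqrt{c/k}/\zeta)=\Ord(\epsilon)$. Hence the other top eigenvector is $\vec w/|\vec w|+\Ord(\epsilon)$.

Below the transition, then, $|\vec v-\vec x|=\Ord(\beta\sqrt c)$ with $\beta=\Ord(c^2/\sqrt n)$, for small~$k$ as well as large. This is the first statement of Eq.~\eqref{eq:below}. The second follows from $(z_1-\chi_1)\,\vec x^T\vec v=\beta v_n\le\beta|\vec v-\vec x|$. By the triangle inequality $\vec v$ inherits Eq.~\eqref{eq:flat} from~$\vec x$, so $S=\Ord(1/n)$ and no centrality exceeds $n^{-1/2+\ord(1)}$.

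Above the transition, $z_1=\zeta+\Ord(\sqrt{c/k})$, which is Eq.~\eqref{eq:z}, and $\vec v=\vec w/|\vec w|+\Ord(\epsilon)$, which with Eq.~\eqref{eq:norm} gives Eq.~\eqref{eq:vn}. Since $v_n^2\to\frac12$ and the non-hub elements of~$\vec w$ are at most~$1/r$, we get $S\to\frac14$. Finally, the eigenvector equation at the hub, $\vec a^T\vec v=z_1v_n$, gives Eq.~\eqref{eq:nbr}. This proves everything but Eq.~\eqref{eq:mean}, which we treat below.

To express the result in terms of the expected degree~$d$, note that $k=d+\Ord(\sqrt d)$. The centrality is thus delocalized if $[d-c(c+1)]/c\to-\infty$ and localized if this ratio tends to~$+\infty$, and in the latter case Eqs.~\eqref{eq:z} to~\eqref{eq:mean} hold with $d$ in place of~$k$, up to factors $1+\ord(1)$. The threshold in~$d$ can be no sharper than this, because when the ratio is bounded $k$ falls on each side of the transition with probability bounded away from zero.

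The hub's eigenvalue is also present far below the transition, where it plays no part in the centrality. If $k/c$ stays above a constant greater than~2, then Eq.~\eqref{eq:wres} with $L$ arbitrarily large shows that $\mat A$ has an eigenvalue $[1+\ord(1)]\,\zeta$.

\subsection{Centrality of the average node}
Above the transition $z_1>\chi_1$, and iterating the eigenvector equation on the non-hub nodes gives
\begin{equation}
\vec1^T\vec v=v_nF(z_1),\qquad F(t)=\sum_{j=0}^\infty{\vec a^T\mat X^j\vec1\over t^{j+1}}.
\end{equation}
The function~$F$ decreases for $t>\chi_1$, so for fixed $0<\eta<1$ we can bracket $F(z_1)$ between its values at the nonrandom points $t=\zeta\pm\eta\delta$. At these points $t-\chi_1=[1\pm\eta+\ord(1)]\,\delta$. The matrix $\mat Q=(t-\chi_1)(t\mat I-\mat X)^{-1}$ has norm one and fixes~$\vec x$, so $|\mat Q\vec1-\vec1|=\ord(\sqrt n)$ by Eq.~\eqref{eq:top}. Then Eq.~\eqref{eq:sample} gives
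\begin{equation}
(t-\chi_1)F(t)=\vec a^T\mat Q\vec1=k+\ord(k).
\end{equation}
Letting $\eta\to0$ we find $F(z_1)=[1+\ord(1)]\,k/\delta$, and Eq.~\eqref{eq:mean} follows from Eq.~\eqref{eq:cross}.

This confirms the $1/n$ decay found in Ref.~\cite{MZN}, but with a different prefactor. Equation~(14) of that paper has $\sqrt{d-c}$ in the denominator, which by Eq.~\eqref{eq:nbr} accounts for the neighbors of the hub alone. The more distant nodes can be neglected only when $d\gg c^2$.

\section{The random graph without the hub}
\label{sec:rg}
It remains to check the background facts used above. The methods are standard, and we give the details to make the paper complete.

For the tree property, reveal the ball one node at a time, breadth first. If $t$ nodes of the random graph have been found so far, the next node has a binomial number of new neighbors with parameters $N-t$ and~$p$. This is within total variation distance $p(c+t)$ of a Poisson variable with mean~$c$, and the chance that the node closes a loop is at most~$pt$. The coupling to the Poisson tree therefore fails with probability at most $p\,\E[T(c+2T)]$, where $T$ is the size of the tree to the given depth. By condition~\eqref{eq:range} this is $n^{-1+\ord(1)}$.

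For Eq.~\eqref{eq:gap}, suppose that $c\ge200\ln n$. (Smaller $c$ is covered in Section~\ref{sec:sparse}.) The matrix $\E\mat X$ has only one positive eigenvalue, so $\chi_2\le\|\mat W\|$ with $\mat W=\mat X-\E\mat X$, and a crude form of the trace method~\cite{FK} is enough to bound the norm. A closed walk contributes to $\E\Tr\mat W^{2m}$ only if it uses each of its edges at least twice. It then makes $j\le m$ steps to new nodes, contributes at most~$p^j$, and has at most $m$ choices at each other step. Thus for $m\le c$
\begin{equation}
\E\Tr\mat W^{2m}\le N\sum_{j\le m}\binom{2m}{j}c^jm^{2m-j}\le N(4cm)^m.
\end{equation}
With $m=\lfloor c/128\rfloor$, the probability that $\|\mat W\|>c/4$ is at most $N2^{-m}\to0$.

For Eq.~\eqref{eq:top}, a version of which appears in Ref.~\cite{Ando}, we use the trial vector $\vec g=\mat X^2\vec1$. If the ball of radius three about node~$i$ is a tree with shells of sizes $s_1,s_2,s_3$, then counting walks gives $g_i=s_1+s_2$ and $[\mat X\vec g]_i=s_1^2+s_2+s_3$, so that
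\begin{equation}
[\mat X\vec g-(c+1)\vec g]_i=(s_3-cs_2)+s_1(s_1-c-1).
\end{equation}
On the Poisson tree this quantity and $g_i-c^2$ both have mean square~$\Ord(c^3)$. In the graph no degree exceeds $D=6c+2\log_2n$, by the binomial tail bound $(ec/D)^D\le n^{-2}$, so we may truncate both quantities at $D^3=n^{\ord(1)}$. Failure of the coupling then adds only $\ord(1)$ to their mean squares. Hence $|\mat X\vec g-(c+1)\vec g|$ and $|\vec g-c^2\vec1|$ are both $\Ord(\sqrt{Nc^3})$. The unit vector $\vec g/|\vec g|$ thus has residual $\Ord(c^{-1/2})$ and is within $\Ord(c^{-1/2})$ of $\vec1/\sqrt N$, and Eqs.~\eqref{eq:gap} and~\eqref{eq:res} give Eq.~\eqref{eq:top}.

For Eq.~\eqref{eq:flat} we treat each node in turn as a small hub, which is the leave-one-out method~\cite{AFWZ,AFW}. Let $\vec x^{(i)}$ be a nonnegative unit leading eigenvector of the graph with node~$i$ deleted. Its eigenvalue is at least the mean degree of that graph, which exceeds $c/2$ for all~$i$, because deleting a node lowers the mean degree by at most two. As a trial vector for~$\mat X$ it has residual $\beta_i=\sum_jX_{ij}x^{(i)}_j$. Putting $b_i=6\beta_i/c$, we have $|\vec x-\vec x^{(i)}|\le b_i$ by Eqs.~\eqref{eq:gap} and~\eqref{eq:res}, and hence
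\begin{equation}
x_i\le b_i,\qquad\|\vec x^{(i)}\|_q\le2\|\vec b\|_q\quad(2\le q\le\infty).
\label{eq:loo}
\end{equation}
Given~$\vec x^{(i)}$, the sum~$\beta_i$ has mean at most $c/\sqrt{N-1}$ and independent terms no larger than $M=\|\vec x^{(i)}\|_\infty$. Since $e^y\le1+2y$ on $[0,1]$, we have $\E e^{\beta_i/M}\le e^{2\E\beta_i/M}$, so $\beta_i\le2c/\sqrt{N-1}+2M\ln n$ except with probability~$n^{-2}$. Taking all $i$ together,
\begin{equation}
\|\vec b\|_\infty\le{12\over\sqrt{N-1}}+{24\ln n\over c}\,\|\vec b\|_\infty.
\end{equation}
For $c\ge200\ln n$ it follows that $\max_ix_i=\Ord(1/\sqrt n)$, which implies Eq.~\eqref{eq:flat}.

\subsection{Very sparse networks}
\label{sec:sparse}
We have used $c\ge200\ln n$ only for Eqs.~\eqref{eq:gap} and~\eqref{eq:flat}. Two published inequalities extend these to the rest of the range~\eqref{eq:range}.

The first is due to Benaych-Georges, Bordenave, and Knowles (Corollary~3.3 of Ref.~\cite{BBK}). There is an absolute constant~$C_0$ such that $\|\mat W\|\le c/4$ with probability tending to one, provided $c\ge C_0\sqrt{\ln N/\ln\ln N}$ and $c^5p\le N^{-1/13}$. This gives Eq.~\eqref{eq:gap}.

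The second is Rosenthal's inequality~\cite{Rosenthal}, which says that independent nonnegative variables~$\xi_j$ satisfy $\E(\sum_j\xi_j)^q\le C_q[(\sum_j\E\xi_j)^q+\sum_j\E\xi_j^q]$ for $q\ge2$. Applied to~$\beta_i$, it bounds the mean of~$b_i^q$ given~$\vec x^{(i)}$ by a constant times $Y_i/N$, where $Y_i=N^{1-q/2}+c^{1-q}\|\vec x^{(i)}\|_q^q$. Thus $\sum_ib_i^q/Y_i=\Ord(1)$, and by Eq.~\eqref{eq:loo}
\begin{equation}
\|\vec b\|_q^q=\Ord(N^{1-q/2})+\Ord(c^{1-q})\,\|\vec b\|_q^q.
\end{equation}
Since $c\to\infty$, the last term can be absorbed on the left, and Eq.~\eqref{eq:flat} follows.

In still sparser networks the result itself fails, for a well-known reason~\cite{KS}. A random graph with $c\ge1$ has a node of degree at least $[1-\ord(1)]\ln n/\ln\ln n$, and $z_1$ is at least the square root of this degree. If $c+1$ and $\zeta$ are both smaller than $\sqrt{\ln n/\ln\ln n}$ by a constant factor, as they eventually are for fixed $c$ and~$k$, then $z_1$ is close to neither of them. The lower limit in condition~\eqref{eq:range} is therefore the right one, up to the value of~$C_0$.

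\section{Conclusions}
In this paper we have proved that eigenvector centrality on a random graph with one hub localizes at hub degree $c(c+1)+\Ord(\sqrt c)$, for degrees in the range~\eqref{eq:range}. The centrality is close to one of two vectors, either the leading eigenvector of the random graph or a profile that falls by a factor $r=\sqrt{k-c}$ with each step away from the hub. By Eq.~\eqref{eq:cross} the profile prevails when $r>c$, that is, when it decays faster than the network branches.

All that the argument needs to know about the bulk of the spectrum is that it lies well below the leading eigenvalue. It may therefore also be of use for other locally tree-like networks, including those whose spectral density is not known in closed form.

\end{document}
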